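\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Long Nonadditive Entanglement-Assisted Quantum Codes\\ Within One of the Optimal Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Upper bounds for maximal-entanglement quantum stabilizer codes often rest on two facts: the logical operators form an additive quaternary code, and about half of them have odd weight. We ask how much of the resulting loss against the Plotkin bound remains when nonadditive codes are allowed. Let $M=2^k$ and $P=3nM^2/(4(M^2-1))$. Every entanglement-assisted code that isometrically encodes $k$ qubits into $n$ qubits, with any number of ebits, has distance at most $P-\frac12+\frac1{2M-2}$. For all $k\ge3$ and $n\ge M^C$, where $C$ is an absolute constant, we construct codes with $n-k$ ebits and distance at least $\lfloor P-1-O(k/M)\rfloor$. In this range the optimal distance is therefore determined to within one, and exactly for a fraction $\frac12-O(k/M)$ of the lengths.

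Stabilizer codes, in contrast, have distance less than $P-(k-1)/4$ for $k\geq 2$. Hence for $k\ge10$ our codes are better than all entanglement-assisted stabilizer codes at every length $n\ge M^C$, by at least $k/4-O(1)$. For every $k\ge5$ some of them also violate the Griesmer bound for additive quaternary codes.
\end{abstract}

\section{Introduction}

An entanglement-assisted (EA) quantum code protects quantum information with the help of ebits that the sender and the receiver share in advance~\cite{BDM}. If $k$ qubits are encoded isometrically into $n$, then at most $n-k$ ebits can be used. Codes that use this many are called \emph{maximal-entanglement} codes. Write $M=2^k$ and
\begin{equation}\label{eq:P}
P=P(n)=\frac{3nM^2}{4(M^2-1)}.
\end{equation}
Lai, Brun, and Wilde proved the Plotkin bound $d\le P$ for EA stabilizer codes~\cite{LBW}.

Lai and Ashikhmin~\cite{LA} defined general, possibly nonadditive, EA codes and proved linear programming bounds for them. They also tabulated the distances of maximal-entanglement \emph{stabilizer} codes. Two further restrictions enter that table. First, the logical operators form an additive quaternary code, so bounds for additive codes apply. Second, the logical group is non-Abelian, which fixes the numbers of its elements of even and odd weight up to a choice of ``type.'' Both restrictions are proved from the group structure. This suggests a question that, to our knowledge, has not been considered: \emph{how much of the distance lost to these restrictions is lost by every code, and how much only by stabilizer codes?}

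Earlier work on optimal maximal-entanglement codes concerns the stabilizer case. For codes that come from linear quaternary codes, the optimal distance is known for $k=2$ and $k=3$~\cite{LLGF,AHS}, and additive codes can do slightly better~\cite{GLM}. Without a condition on commutation, additive codes attain the Griesmer bound when the distance is large~\cite{Kurz}. For binary linear codes it was recently shown that, near multiples of the simplex length, a nondegenerate inner product costs an amount of distance linear in the dimension~\cite{Gap}. Nonadditive EA codes have been constructed in~\cite{SHB,DN}, but we know of no earlier maximal-entanglement code that is provably better than all stabilizer codes.

In this paper we answer the question for long codes. The parity restriction does apply to every code, and it costs about one half in distance (Theorem~\ref{thm:general}). For stabilizer codes it costs at least $(k-1)/4$ (Theorem~\ref{thm:stab}). Our main result is that nonadditive codes recover nearly all of the difference. For $k\ge3$ and $n\ge M^C$, where $C$ is an absolute constant, the largest distance $d(n,k)$ of an EA code satisfies
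\[
\Big\lfloor P-1-\frac{(k-2)M+2}{M^2-1}\Big\rfloor\le d(n,k)\le\Big\lfloor P-\frac12+\frac1{2M-2}\Big\rfloor ,
\]
and the lower bound is reached with maximal entanglement (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The two sides differ by at most one. For large $k$ they agree at about half of the lengths.

Our codes are EA codeword stabilized codes in the sense of~\cite{CSSZ,SHB}. The idea is that only the diagonal logical operators need to form a Pauli group. The cosets of this group can then be moved independently of each other, and a change of bounded weight in each coset is enough to produce all the required anticommutation. We use two classical tools to turn this into a construction for every large length. One is the Solomon--Stiffler construction~\cite{SS}. The other is the method of Graver and Jurkat~\cite{GJ} and Wilson~\cite{Wil}, in which a design problem is first solved with signed multiplicities.

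The next section fixes notation. The upper bounds for general codes and for stabilizer codes are proved in Sec.~\ref{sec:upper}. Sec.~\ref{sec:coset} describes the class of codes that we use, gives a short explicit family, and shows that the constant $1$ in the lower bound cannot be reduced within this class as $k$ grows. The main construction is in Sec.~\ref{sec:exist}, and the last section discusses what remains open.

\section{Preliminaries}

\subsection{Pauli Operators}

We label the Hermitian $n$-qubit Pauli operators $E(a)$ by vectors $a\in(\Z_2^2)^n$, so that $E(a)E(b)$ is proportional to $E(a+b)$. The weight $\wt(a)$ is the number of nonzero coordinates of $a$. The symplectic product $\langle a,b\rangle\in\Z_2$ is zero exactly when $E(a)$ and $E(b)$ commute. Checking a single coordinate gives the identity behind the types of~\cite{LA}:
\begin{equation}\label{eq:parity}
\wt(a+b)\equiv\wt(a)+\wt(b)+\langle a,b\rangle \pmod 2 .
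\end{equation}

An additive $(n,4^k,d)$ code is a subgroup of $(\Z_2^2)^n$ of order $4^k$ whose nonzero elements have weight at least $d$. For $M=2^k$ put
\[
N=(M^2-1)/3 .
\]
The quaternary \emph{simplex code} is an additive code of length $N$ and order $M^2$ in which every nonzero word has weight $M^2/4$. Its dual is a perfect Hamming code. Therefore every nonzero binary linear functional on it equals $\langle e,\cdot\rangle$ for some $e$ of weight one.

\subsection{Entanglement-Assisted Quantum Codes}

\begin{definition}[\cite{LA}]\label{def:EA}
An $((n,M,d;c))$ EA code is an $M$-dimensional subspace of $\mathbb C^{2^n}\otimes\mathbb C^{2^c}$ with two properties. Every unit vector in it has reduced state $I/2^c$ on the second factor, and $E(a)\otimes I$ is detectable whenever $\wt(a)<d$.
\end{definition}

An operator is detectable if its compression to the code is a multiple of the identity. The largest admissible $d$ is the minimum distance. The following reformulation will be convenient.

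\begin{lemma}\label{lem:V}
An $((n,M,d;c))$ code with a chosen orthonormal basis is equivalent to a list of $2^n\times2^c$ matrices $V_1,\dots,V_M$ such that $V_i^\dagger V_j=\delta_{ij}I$ and
\[
\Tr\big(E(a)V_iV_j^\dagger\big)=\lambda_a\delta_{ij}\qquad\text{for }\wt(a)<d,
\]
where $\lambda_a$ does not depend on $i,j$.
\end{lemma}
\begin{proof}
Write the basis vectors as $\ket{\psi_i}=(V_i\otimes I)\ket\Phi$, where $\ket\Phi$ is the state of $c$ ebits. The partial trace of $\ket{\psi_j}\bra{\psi_i}$ over the first factor is $2^{-c}(V_i^\dagger V_j)^T$. By polarization, the first property in Definition~\ref{def:EA} says that $V_i^\dagger V_j=\delta_{ij}I$. The second is translated by $\bra{\psi_j}E\otimes I\ket{\psi_i}=2^{-c}\Tr(EV_iV_j^\dagger)$.
\end{proof}

We need only one property of an $[[n,k,d;c]]$ EA stabilizer code~\cite{BDM,LA}. The labels of its logical group form an additive $(n,4^k,d)$ code on which $\langle\cdot,\cdot\rangle$ is nondegenerate.

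\subsection{Integral Functions}

The characters of $\Z_2^m$ are $\chi_\ell(u)=(-1)^{\ell\cdot u}$. We call a function on $\Z_2^m$ \emph{integral} if it is an integer combination of characters. Its mean $\E f$ is the coefficient of $\chi_0$. The restriction of an integral function to an affine subspace is again integral, in any affine coordinates. If $H$ is an affine subspace of codimension $j$, then $2^j\one_H$ is integral and has mean $1$. For $z\in\Z_2^2$ we have
\begin{equation}\label{eq:char}
4\cdot\one[z\ne0]=3-\sum_{\ell\ne0}\chi_\ell(z).
\end{equation}
Hence $u\mapsto4\wt(t+L(u))$ is integral for every vector $t$ and every linear map $L$.

\section{Upper Bounds for EA Quantum Codes}\label{sec:upper}

\subsection{Unrestricted Codes}

We first extend the Plotkin bound and the parity restriction to all codes. Inequality~(\ref{eq:shadow}) below is an instance of the shadow inequalities of Rains~\cite{Rains}, and we include a direct proof.

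\begin{theorem}\label{thm:general}
For any integer $M\ge2$ and any $c$, an $((n,M,d;c))$ EA code satisfies
\[
d\le P-\frac12+\frac1{2M-2}.
\]
\end{theorem}
\begin{proof}
Use the inner product $(A,B)=2^{-c}\Tr(A^\dagger B)$ on $n$-qubit operators. The operators $e_{ij}=V_iV_j^\dagger$ are orthonormal, and $\Pi=\sum_ie_{ii}$ is a projector with $(\Pi,\Pi)=M$. Extend $\Pi/\sqrt M$ to an orthonormal basis of the span of the $e_{ij}$ by operators $A_1,\dots,A_{M^2-1}$. Let $a_w$ be the sum of the squared norms of the weight-$w$ parts of the $A_r$ in the Pauli basis. (In terms of the split weight enumerators of~\cite{LA}, $a_w=M2^{c-n}(B^\perp_{w,0}-B_{w,0})$.) Then $\sum_wa_w=M^2-1$. Each $A_r$ has the form $\sum y_{ij}e_{ij}$ with $\sum y_{ii}=0$, so Lemma~\ref{lem:V} gives $a_w=0$ for $w<d$.

The map $\mathcal W(A)=\frac{3n}4A-\frac14\sum_{\wt(a)=1}E(a)AE(a)$ multiplies each Pauli operator by its weight. For Hermitian $E$,
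\[
\sum_{i,j}(e_{ij},Ee_{ij}E)=2^{-c}\Tr\Big[\Big(\sum_iV_i^\dagger EV_i\Big)^2\Big]\ge0 .
\]
Since also $(\Pi,\mathcal W\Pi)\ge0$, we obtain
\begin{equation}\label{eq:mean}
\sum_wwa_w\le\sum_{i,j}(e_{ij},\mathcal We_{ij})\le\frac{3nM^2}4=(M^2-1)P .
\end{equation}

Next let $J=Y^{\otimes n}$, where $Y$ is the Pauli matrix. The map $\Theta(A)=JA^TJ$ multiplies a Pauli operator of weight $w$ by $(-1)^w$. Put $R_{ij}=V_i^\dagger J\overline{V_j}$. Then
\[
\sum_{i,j}(e_{ij},\Theta e_{ij})=2^{-c}\sum_{i,j}\Tr\big(R_{ij}R_{ji}^\dagger\big),\qquad
(\Pi,\Theta\Pi)=2^{-c}\sum_{i,j}\Tr\big(R_{ij}R_{ij}^\dagger\big).
\]
Write the second quantity as $M\alpha$. We have $0\le\alpha\le1$, because $\Theta\Pi$ is a projector. By the Cauchy--Schwarz inequality, the first quantity has absolute value at most $M\alpha$. Subtracting the contribution $\alpha$ of $\Pi/\sqrt M$ gives
\begin{equation}\label{eq:shadow}
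\Big|\sum_w(-1)^wa_w\Big|\le M+1 .
\end{equation}
Thus the $a_w$ with $w\not\equiv d\pmod 2$ sum to at least $(M+1)(M-2)/2$, and so
\[
\sum_wwa_w\ge(M^2-1)d+(M+1)(M-2)/2 .
\]
Comparison with~(\ref{eq:mean}) yields $d\le P-\frac{M-2}{2(M-1)}$.
\end{proof}

\textbf{Remark:} For $M=4$ the theorem gives $d\le\lfloor(4n-2)/5\rfloor$. This is the column $k=2$ of the distance table in~\cite{LA}, so those entries are optimal among all codes.

\subsection{Stabilizer Codes}

For stabilizer codes the parity restriction is far more expensive. The next bound is a quaternary counterpart of the loss found for binary codes in~\cite{Gap}, and it serves as our benchmark. Its proof uses the successive elimination of variables that is standard for systems of linear equations over $\Z_2$~\cite{CGJKR}.

\begin{theorem}\label{thm:stab}
For $k\ge2$ and any $c$, an $[[n,k,d;c]]$ EA stabilizer code satisfies
\begin{equation}\label{eq:stab}
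4d-\lceil4d/M^2\rceil\le3n-k .
\end{equation}
In particular, $d<P-(k-1)/4$.
\end{theorem}
\begin{proof}
Let $\mathcal L\cong\Z_2^{2k}$ be the set of labels of the logical group, and let $q=\lceil4d/M^2\rceil$. The function
\[
F(v)=4(\wt(v)-d)+qM^2\one[v=0]
\]
is nonnegative and integral on $\mathcal L$. Each coordinate is nonzero on at most three quarters of $\mathcal L$, so $\E F\le3n-4d+q$.

A nonconstant integral function has a nontrivial character with coefficient of absolute value at least $1$. On one of the two level sets of this character, the mean of the function is smaller by at least $1$. We restrict $F$ in this way until it becomes constant. As $F\ge0$, we arrive at an affine subspace $v_0+W$ of codimension at most $\E F$.

Since $M^2/4$ is even, $F(v)/4\equiv\wt(v)-d\pmod2$ for all $v$. Hence the weight has constant parity on $v_0+W$. By~(\ref{eq:parity}), for $v,v'\in W$ the sum of the weights of $v_0$, $v_0+v$, $v_0+v'$, and $v_0+v+v'$ is congruent to $\langle v,v'\rangle$. So $W$ is isotropic, and nondegeneracy gives $\dim W\le k$. Therefore $k\le\E F$, which is~(\ref{eq:stab}). The last claim follows from $q<4d/M^2+1$.
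\end{proof}

\section{Coset Codes}\label{sec:coset}

From now on $M=2^k$ and $U=\Z_2^k$.

\subsection{Definition and an Explicit Family}

The following codes are EA codeword stabilized codes~\cite{SHB} with maximal entanglement, described in terms of the sender's qubits alone.

\begin{definition}\label{def:coset}
A \emph{coset code} of length $n$ consists of a linear map $L:U\to(\Z_2^2)^n$ and vectors $t_x\in(\Z_2^2)^n$, $x\in U$, such that
\begin{equation}\label{eq:coset}
\langle L(u),L(u')\rangle=0,\qquad\langle t_x+t_{x'},L(u)\rangle=(x+x')\cdot u
\end{equation}
for all $u,u',x,x'\in U$. Its \emph{weight function} is
\[
w(x,x',u)=\wt\big(t_x+t_{x'}+L(u)\big).
\]
A triple of the form $(x,x,0)$ is called \emph{trivial}.
\end{definition}

The map $x\mapsto t_x$ need not be linear.

\begin{lemma}\label{lem:coset}
A coset code defines an $((n,M,d;n-k))$ EA code whose minimum distance $d$ is the least value of $w$ on nontrivial triples.
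\end{lemma}
\begin{proof}
By~(\ref{eq:coset}), $L$ is injective and the operators $E(L(u))$ commute. Let $V$ be an isometry from $\mathbb C^{2^{n-k}}$ onto one of their joint eigenspaces, so that $VV^\dagger=M^{-1}\sum_u\pm E(L(u))$. Put $V_x=E(t_x)V$. By~(\ref{eq:coset}) the ranges of the $V_x$ are distinct joint eigenspaces, and hence $V_x^\dagger V_{x'}=\delta_{xx'}I$.

The trace $\Tr(E(a)V_xV_{x'}^\dagger)$ is nonzero exactly when $a\in t_x+t_{x'}+L(U)$. So every $E(a)$ with $a$ outside all these cosets is detectable. If $a$ lies in such a coset with $x\ne x'$, then $E(a)$ is not detectable. Neither is $E(L(u))$ for $u\ne0$, because its eigenvalue on the range of $V_x$ is proportional to $(-1)^{x\cdot u}$.
\end{proof}

Any additive code, even a self-orthogonal one, can be turned into a coset code by moving its cosets.

\begin{proposition}\label{prop:move}
Let $\mathcal C$ be an additive $(n,4^k,d)$ code and let $\mathcal C_0$ be an isotropic subcode of order $2^k$. Suppose that every linear functional on $\mathcal C_0$ equals $\langle e,\cdot\rangle$ for some $e$ of weight at most $\rho$, and that $d>2\rho$. Then there is an $((n,2^k,d-2\rho;n-k))$ EA code.
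\end{proposition}
\begin{proof}
Let $L$ map $U$ onto $\mathcal C_0$, and let $c_x$, $x\in U$, represent the cosets of $\mathcal C_0$ in $\mathcal C$. Choose $e_x$ of weight at most $\rho$ such that $t_x=c_x+e_x$ satisfies $\langle t_x,L(u)\rangle=x\cdot u$ for all $u$. For a nontrivial triple, $t_x+t_{x'}+L(u)$ differs from a nonzero word of $\mathcal C$ in at most $2\rho$ coordinates. Now apply Lemma~\ref{lem:coset}.
\end{proof}

\begin{example}\label{ex:simplex}
For $k\ge2$ the simplex code is self-orthogonal by~(\ref{eq:parity}), and we may take $\rho=1$ for any $\mathcal C_0$. This gives an explicit
\[
((N,\;2^k,\;4^{k-1}-2;\;N-k))
\]
code. By~(\ref{eq:stab}), a stabilizer code of this length and dimension has $d\le4^{k-1}-k/4$. The coset code is thus better for all $k\ge9$, by at least $\frac18\log_2N-2$.
\end{example}

\subsection{An Upper Bound for Coset Codes}

For coset codes, the constant $\frac12$ in Theorem~\ref{thm:general} can essentially be replaced by $1$. This result is not needed for the construction, but it shows what the construction should aim for.

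\begin{theorem}\label{thm:cosetbound}
The minimum distance of a coset code satisfies $d\le P-1+(10+\sqrt{2M})/M$.
\end{theorem}
\begin{proof}
For $x\ne x'$ let $\mu_{xx'}=\E_uw(x,x',u)-d\ge0$. Two independent random words from the list $t_x+L(u)$ differ in a given coordinate with probability at most $3/4$. Also $\E_uw(x,x,u)\ge d(1-1/M)$. Therefore
\begin{equation}\label{eq:mu}
(M^2-1)d+\sum_{x\ne x'}\mu_{xx'}\le(M^2-1)P ,
\end{equation}
where the sum is over ordered pairs. We will show that $\mu_{xx'}\ge1$ for most pairs.

By~(\ref{eq:char}) there are vectors $\ell_j\in U$ and functions $s_j:U\to\{\pm1\}$ such that
\begin{equation}\label{eq:expand}
4w(x,x',u)=3n-\sum_{j=1}^{3n}s_j(x)s_j(x')\chi_{\ell_j}(u).
\end{equation}
Let $\Lambda$ consist of $0$ and the nonzero $\ell$ for which $\chi_\ell$ has an odd coefficient in~(\ref{eq:expand}). This set does not depend on $x,x'$. By~(\ref{eq:parity}) and~(\ref{eq:coset}), there is $z\in U$ with $\wt(L(u))\equiv z\cdot u$, and
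\[
w(x,x',u)\equiv w(x,x',0)+(x+x'+z)\cdot u\pmod2 .
\]
Let $\Lambda_0=\Lambda$ if $|\Lambda|=8$, and $\Lambda_0=\{0\}$ otherwise. Define a graph on $U$ by joining $x\ne x'$ when $\mu_{xx'}<1$ and $x+x'+z\notin\Lambda_0$.

For an edge $\{x,x'\}$ we can write
\[
w(x,x',\cdot)-d=\tfrac12(1\pm\chi_{x+x'+z})+2h,
\]
where $h$ takes nonnegative integer values. The function $8h$ is integral, and its mean $4\mu_{xx'}-2$ is $0$ or $1$. If the mean is $0$, then $h=0$ and $\Lambda=\{0\}$. If the mean is $1$, then every coefficient of $8h$ is $0$ or $\pm1$, and it is $\pm1$ exactly when the character is constant on the support of $h$. In that case $\Lambda$ is a subspace and
\[
8h=\sum_{\ell\in\Lambda}\chi_\ell(u_0)\chi_\ell
\]
for any $u_0$ in the support of $h$. Evaluation at $u_0$ shows that $|\Lambda|\ge8$. So the same case occurs for all edges.

Now take a $4$-cycle $x,y,x',y'$ in the graph. Let $b_1,\dots,b_4$ be the vectors $x+y+z$, $y+x'+z$, $x'+y'+z$, $y'+x+z$, and let $h_1,\dots,h_4$ be the corresponding functions. The sum of the four weight functions is integral by~(\ref{eq:expand}), since $(s_j(x)+s_j(x'))(s_j(y)+s_j(y'))$ is divisible by $4$. Hence the set $S$ of vectors that occur an odd number of times among the $b_i$ equals the set of $\ell$ at which $2\sum_ih_i$ has a noninteger coefficient.

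In the first case this set is empty. In the second it is $\{\ell\in\Lambda:\ell\cdot(u_1+\dots+u_4)=1\}$, where $u_i$ lies in the support of $h_i$. If that set is nonempty, it has $|\Lambda|/2\ge4$ elements. This would force $|\Lambda|=8$ and $b_i\in\Lambda_0$, which we excluded. Thus $S$ is empty. As $b_1\ne b_2,b_4$, it follows that $b_1=b_3$, that is, $y'=x+x'+y$.

Any two vertices therefore have at most two common neighbors. By convexity the average degree $\delta$ satisfies $\delta(\delta-1)\le2(M-1)$, so $\delta\le1+\sqrt{2M}$. Since $|\Lambda_0|\le8$, at least $M(M-10-\sqrt{2M})$ ordered pairs have $\mu_{xx'}\ge1$. The claim follows from~(\ref{eq:mu}).
\end{proof}

\section{Existence of Codes Near the Plotkin Bound}\label{sec:exist}

Throughout this section $k\ge3$. For an integer $d$, let $\sigma(d)$ be the number of ones in the binary expansion of $M\lceil d/M\rceil-d$.

\begin{theorem}\label{thm:main}
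There is an absolute constant $C$ with the following property. If $k\ge3$, $n\ge M^C$, and
\begin{equation}\label{eq:cond}
M(d+1)-1-\lceil d/M\rceil+\sigma(d)\le\frac{3nM}4,
\end{equation}
then there is a coset code of length $n$ and minimum distance at least $d$.
\end{theorem}

By~(\ref{eq:parity}), the commutation relations~(\ref{eq:coset}) can be read off from the weight function. It is therefore enough to construct a code with a suitable weight function. We first do so with signed multiplicities and then remove the signs.

\subsection{Signed Codes}

A \emph{column} is a map $f:U\times U\to\Z_2^2$ that takes each value equally often and has the form
\[
f(x,u)=\varphi(x)+\lambda(u),
\]
where $\lambda$ is linear and $\varphi$ is arbitrary. Its \emph{rank} is the rank of $\lambda$. If $\lambda$ has rank two, then every $\varphi$ gives a column.

A \emph{signed code} is a formal integer combination $\sum_fc_ff$ of columns. Its \emph{length} is $n=\sum_fc_f$, its \emph{size} is $\sum_f|c_f|$, and its weight function is
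\[
w(x,x',u)=\sum_fc_f\,\one[\varphi_f(x)+\varphi_f(x')+\lambda_f(u)\ne0].
\]
If all $c_f\ge0$, we list the columns with multiplicity and obtain vectors $t_x=(\varphi_f(x))_f$ and $L(u)=(\lambda_f(u))_f$. Then $w$ is the function in Definition~\ref{def:coset}. Because columns take each value equally often, every signed code satisfies
\begin{equation}\label{eq:row}
\sum_{x'\in U}\E_uw(x,x',u)=\frac{3nM}4\qquad\text{for all }x\in U .
\end{equation}

Fix linearly independent $a,b\in U$ and define
\[
\psi_x=\tfrac12\chi_x\quad(x\ne0),\qquad\psi_0=\tfrac12(\chi_a+\chi_b+\chi_{a+b}).
\]
The function $\psi_0$ takes the values $\frac32$ and $-\frac12$. Hence for every $x\in U$,
\begin{equation}\label{eq:psi}
\E\psi_x=0,\qquad\psi_x\ge-\tfrac12,\qquad\psi_x(u)-\psi_x(0)\equiv x\cdot u\pmod2 .
\end{equation}

\begin{lemma}\label{lem:signed}
Let $n$ be an integer and let $g$ be an integral function on $U$ with $g(0)=0$. Let $m_{xx'}=m_{x'x}$, $x\ne x'$, be integers such that
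\[
\E g+\sum_{x'\ne x}m_{xx'}=\frac{3nM}4\qquad\text{for all }x .
\]
Then there is a signed code of length $n$ with
\[
w(x,x,u)=g(u),\qquad w(x,x',u)=m_{xx'}+\psi_x(u)+\psi_{x'}(u)\quad(x\ne x').
\]
Its size is bounded by a fixed polynomial in $M$, $|n|$, $\max|g|$, and $\max|m_{xx'}|$.
\end{lemma}
\begin{proof}
\emph{1) The diagonal.} Write $g=\sum_{\ell\ne0}g_\ell(1-\chi_\ell)$ with $g_\ell\in\Z$. For each $\ell\ne0$ take the column $(\ell\cdot u,\;a\cdot x)$ with multiplicity $2g_\ell$. Add an integer multiple of a column of rank zero to make the length $n$. Now $w(x,x,\cdot)=g$, and every function $w(x,x',\cdot)$ is integral.

Each combination added below has length zero, and all its columns share the same $\lambda$. It therefore changes neither the length nor $w(x,x,\cdot)$.

\emph{2) The parities.} Let $\lambda(u)=(\ell_1\cdot u,\ell_2\cdot u)$ with $\ell_1,\ell_2$ independent, and fix $y\in U$. Add the column with $\varphi(y)=(1,1)$ and $\varphi=0$ elsewhere, and subtract the column with $\varphi=0$. For every $x'\ne y$ this adds
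\[
\one[\lambda=(0,0)]-\one[\lambda=(1,1)]=\tfrac12(\chi_{\ell_1}+\chi_{\ell_2})
\]
to $w(y,x',\cdot)$. Pairs that do not contain $y$ are unaffected. We do this with $(\ell_1,\ell_2)=(y,a)$ for each $y\notin\{0,a\}$, and with $(\ell_1,\ell_2)=(b,a+b)$ for $y=0$. Nothing is added for $y=a$. In every case the function added at $y$ is $\psi_y\pm\frac12\chi_a$. Consequently
\begin{equation}\label{eq:err}
w(x,x',\cdot)-\psi_x-\psi_{x'}
\end{equation}
is now integral for all $x\ne x'$.

\emph{3) The nonconstant terms.} Given $y\ne y'$ and $\ell\ne0$, write $\ell=\ell_1+\ell_2$ with $\ell_1,\ell_2$ independent, and take $\lambda$ as in step 2. For $i,j\in\Z_2$ let $f_{ij}$ be the column with $\varphi(y)=(i,0)$, $\varphi(y')=(0,j)$, and $\varphi=0$ elsewhere. Consider
\begin{equation}\label{eq:alt}
f_{00}-f_{01}-f_{10}+f_{11}.
\end{equation}
For a pair other than $\{y,y'\}$, the contribution of $f_{ij}$ depends on at most one of $i,j$, so it cancels. For $\{y,y'\}$ the total is
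\[
-\sum_{i,j}(-1)^{i+j}\one[\lambda=(i,j)]=-\chi_\ell .
\]
Adding integer multiples of these combinations turns each function~(\ref{eq:err}) into an integer constant $m'_{xx'}$.

\emph{4) The constants.} Regard $m-m'$ as an integer weighting of the edges of the complete graph on $U$. By~(\ref{eq:row}) and~(\ref{eq:psi}), the weights at each vertex sum to zero.

For distinct $y,z,y',z'$, let $f_{ij}$ be the column of rank zero with
\[
\varphi(y)=(i,0),\quad\varphi(z)=(i+1,0),\quad\varphi(y')=(0,j),\quad\varphi(z')=(0,j+1).
\]
These four values always form the multiset $\{00,00,10,01\}$. Since $M\ge8$, the other values of $\varphi$ can be chosen, independently of $i,j$, so that each symbol occurs $M/4$ times. The combination~(\ref{eq:alt}) now changes $m'$ by $-1,+1,-1,+1$ on the edges $yy',y'z,zz',z'y$, and changes nothing else.

These alternating $4$-cycles generate all integer weightings with zero vertex sums. To see this, fix three vertices $v_1,v_2,v_3$. First clear each edge $yz$ disjoint from $\{v_1,v_2\}$ with the cycle $y,z,v_1,v_2$. Then, for each $y\notin\{v_1,v_2,v_3\}$, clear $yv_1$ with the cycle $y,v_1,v_3,v_2$. The vertex sum at $y$ forces $yv_2$ to vanish too. What remains is supported on a triangle and has zero vertex sums, so it is zero. Hence $m'$ can be changed into $m$.

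The size after steps 1 and 2 is polynomially bounded. All values and Fourier coefficients of $w$ are bounded by the size. So the numbers of combinations used in step 3, and in the two passes of step 4, are polynomially bounded as well.
\end{proof}

\subsection{Removing Negative Multiplicities}

A signed code is \emph{equidistant} if its multiplicities are nonnegative and $w$ takes one value $\Delta$ on all nontrivial triples. By~(\ref{eq:row}), its length $n$ satisfies $N\Delta=nM^2/4$. Since $N$ is odd,
\begin{equation}\label{eq:equi}
n=qN\quad\text{and}\quad\Delta=qM^2/4\quad\text{for some integer }q\ge0 .
\end{equation}
The simplex code, with its words indexed linearly by $U\times U$, is equidistant with $q=1$.

\begin{lemma}\label{lem:pad}
Every column occurs in an equidistant code of length at most $4M^5$.
\end{lemma}
\begin{proof}
Identify $U$ additively with the field $\mathbb F_M$. For a column $f$ of rank $r$, let $\Omega(f)$ be the sum of the $M^2(M-1)^2$ columns
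\[
(x,u)\mapsto f(\alpha x+\beta,\;\gamma u+\eta x),\qquad\alpha,\gamma\in\mathbb F_M^*,\quad\beta,\eta\in\mathbb F_M .
\]
One of them is $f$. Choose the four parameters at random. If $x\ne x'$, then $(\alpha x+\beta,\alpha x'+\beta)$ is uniform on pairs of distinct elements, and $\gamma u+\eta(x+x')$ is uniform and independent of it. So the average weight per column is a constant $A$ on all triples with $x\ne x'$. On triples with $x=x'$ and $u\ne0$, it is $B=M(1-2^{-r})/(M-1)$.

Equation~(\ref{eq:row}) gives $(M-1)A=3M/4-(1-2^{-r})$. Hence $4(M-1)(B-A)$ equals $-3M$, $2-M$, and $3$ for $r=0$, $1$, and $2$, respectively. If $f_r$ denotes any column of rank $r$, it follows that
\[
\Omega(f_0)+M\,\Omega(f_2)\qquad\text{and}\qquad3\,\Omega(f_1)+(M-2)\,\Omega(f_2)
\]
are equidistant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For any integer $d$, write $M\lceil d/M\rceil-d=\sum_{j=0}^{k-1}\epsilon_j2^j$ with $\epsilon_j\in\{0,1\}$. Choose a subspace $H_j\subseteq U$ of codimension $j$ for each $j$. Following Solomon and Stiffler~\cite{SS}, put
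\[
g_d=d+\sum_{j=0}^{k-1}\epsilon_j2^j\one_{H_j}-\lceil d/M\rceil M\one_{\{0\}} .
\]
This function is integral, $g_d(0)=0$, and $g_d(u)\ge d$ for $u\ne0$. Its mean is
\begin{equation}\label{eq:gmean}
\E g_d=d-\lceil d/M\rceil+\sigma(d)=d\Big(1-\frac1M\Big)+\sum_j\epsilon_j\Big(1-\frac{2^j}M\Big).
\end{equation}
Thus~(\ref{eq:cond}) says that the integer
\[
\nu(n,d)=\frac{3nM}4-(M-1)(d+1)-\E g_d
\]
is nonnegative. The last sum in~(\ref{eq:gmean}) lies between $0$ and $k-1+1/M$. Hence~(\ref{eq:cond}) implies $d\le P$, and it holds whenever
\begin{equation}\label{eq:eps}
d\le P-1-\varepsilon_k,\qquad\text{where }\varepsilon_k=\frac{(k-2)M+2}{M^2-1}.
\end{equation}
Note also that $\nu(n+N,d+M^2/4)=\nu(n,d)$.

We may assume that $d$ is the largest integer satisfying~(\ref{eq:cond}). Write $n=n_1+qN$ with $0\le n_1<N$, and put $d_1=d-qM^2/4$. Then $\nu=\nu(n_1,d_1)\ge0$, and $-2\le d_1\le M^2/4$ by the preceding paragraph. Apply Lemma~\ref{lem:signed} with length $n_1$, with $g=g_{d_1}$, and with
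\[
m_{xx'}=d_1+1+\nu\,\one[x+x'=a].
\]
The resulting signed code has size at most a fixed power of $M$.

For each unit of negative multiplicity, add the equidistant code that Lemma~\ref{lem:pad} gives for that column. All multiplicities become nonnegative. By~(\ref{eq:equi}) the added length is $q_0N$, where $q_0$ is at most a fixed power of $M$. We choose $C$ so that $n\ge M^C$ implies $q\ge q_0$, and add $q-q_0$ copies of the simplex code. We now have vectors $t_x$ and $L(u)$ of length $n$ with
\begin{align*}
w(x,x,u)&=qM^2/4+g_{d_1}(u)&&(u\ne0),\\
w(x,x',u)&=qM^2/4+m_{xx'}+\psi_x(u)+\psi_{x'}(u)&&(x\ne x').
\end{align*}
Both expressions are at least $d$, the second because $\psi_x+\psi_{x'}\ge-1$.

It remains to verify~(\ref{eq:coset}). An integral function that vanishes at $0$ takes only even values, and $M^2/4$ is even. So every $L(u)$ has even weight, and $L(U)$ is isotropic by~(\ref{eq:parity}). For $x\ne x'$, equations~(\ref{eq:parity}) and~(\ref{eq:psi}) give
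\[
\langle t_x+t_{x'},L(u)\rangle\equiv w(x,x',u)-w(x,x',0)\equiv(x+x')\cdot u\pmod2 .
\]
We have therefore constructed a coset code of minimum distance at least $d$.\hfill$\Box$

\subsection{The Optimal Distance of Long Codes}

Let $d(n,k)$ be the largest minimum distance of an EA code of length $n$ and dimension $2^k$, with any number of ebits. Let $d_{\rm stab}(n,k)$ be the same maximum over EA stabilizer codes.

\begin{corollary}\label{cor:main}
Let $k\ge3$ and $n\ge M^C$, and let $\varepsilon_k$ be as in~(\ref{eq:eps}).
\begin{enumerate}
\item We have
\[
\lfloor P-1-\varepsilon_k\rfloor\le d(n,k)\le\Big\lfloor P-\frac12+\frac1{2M-2}\Big\rfloor .
\]
The two bounds differ by at most one, and the lower one is reached by a maximal-entanglement code.
\item If the fractional part of $P$ lies in $[\varepsilon_k,\frac12-\frac1{2M-2})$, then $d(n,k)=\lfloor P\rfloor-1$. This covers a fraction $\frac12-O(k/M)$ of the residues of $n$ modulo $N$.
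\item For all but a fraction $O(M^{-1/2})$ of these residues, the largest minimum distance of a coset code is $\lfloor P\rfloor-1$.
\item $d(n,k)-d_{\rm stab}(n,k)>(k-9)/4-\varepsilon_k$, which is positive for $k\ge10$.
\end{enumerate}
\end{corollary}
\begin{proof}
The bounds in 1) follow from Theorems~\ref{thm:general} and~\ref{thm:main}, Lemma~\ref{lem:coset}, and~(\ref{eq:eps}). For $k\ge3$ we have $\varepsilon_k\le10/63$ and $1/(2M-2)\le1/14$, so the arguments of the two floors differ by less than one.

Since $P=n(M^2/4)/N$ and $M^2/4$ is coprime to $N$, the fractional part of $P$ takes each value $j/N$ once as $n$ runs through the residues modulo $N$. This gives 2) and, together with Theorem~\ref{thm:cosetbound}, also 3). For 4), combine $d(n,k)>P-2-\varepsilon_k$ with Theorem~\ref{thm:stab}.
\end{proof}

Condition~(\ref{eq:cond}) is slightly weaker than~(\ref{eq:eps}), and nonadditive codes already win at some lengths when $k=5$.

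\begin{example}
Let $n=qN\ge M^C$ and $d=qM^2/4-1$. Then $\sigma(d)=1$ and~(\ref{eq:cond}) holds with equality. With Theorems~\ref{thm:general} and~\ref{thm:stab} this gives
\[
d(qN,k)=q4^{k-1}-1,\qquad d_{\rm stab}(qN,k)\le q4^{k-1}-\lceil k/4\rceil .
\]
In particular, for all large $q$ there is an optimal $((341q,32,256q-1;341q-5))$ code. No EA stabilizer code has this length, dimension, and distance.
\end{example}

\begin{example}
Let $n=qN+3\ge M^C$ and $d=qM^2/4+1$. Then $\sigma(d)=k$, and~(\ref{eq:cond}) reduces to $k-2\le M/4$, which is true. So an $((n,2^k,d;n-k))$ code exists, and it is optimal by Theorem~\ref{thm:general}.

On the other hand, concatenating an additive $(n,4^k,d)$ code with the $[3,2,2]$ code gives a binary linear $[3n,2k,2d]$ code. The Griesmer bound~\cite{MS} would then require
\[
3qN+9=3n\ge\sum_{i=0}^{2k-1}\lceil2d/2^i\rceil=3qN+2k+1 .
\]
This fails for $k\ge5$. Hence upper bounds for additive quaternary codes, which~\cite{LA} transfers to maximal-entanglement stabilizer codes, do not transfer to general maximal-entanglement codes.
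\end{example}

\section{Discussion}

We have compared two restrictions on maximal-entanglement stabilizer codes with the limits that hold for all EA codes. For $k\ge3$ and $n\ge M^C$, the best code falls short of the Plotkin value by an amount that is bounded independently of $k$. For stabilizer codes the shortfall grows at least linearly in $k$.

We have not determined $d(n,k)$ exactly at every large length. When the fractional part of $P$ exceeds about one half, it is open whether $d(n,k)$ is $\lfloor P\rfloor$ or $\lfloor P\rfloor-1$. For large $k$, Theorem~\ref{thm:cosetbound} shows that coset codes give the smaller value at almost all of these lengths. A complete answer therefore needs either a different kind of code or a constraint stronger than~(\ref{eq:shadow}).

We have made no attempt to reduce the exponent $C$. Example~\ref{ex:simplex} shows that a bounded loss is possible already at length $(M^2-1)/3$. Our results say nothing about codes of positive rate, and it would be interesting to know whether nonadditive maximal-entanglement codes have an advantage there.

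Finally, Theorem~\ref{thm:general} depends on Definition~\ref{def:EA}, in which the sender discards nothing. More general encoders are allowed in~\cite{GHW}. With such an encoder the sender can teleport two qubits and transmit the sixteen measurement outcomes by superdense coding with the simplex code of length five. This gives distance four, whereas Theorem~\ref{thm:general} allows only three. The parity loss is thus a consequence of isometric encoding.

\end{document}
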